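# Online Packet Scheduling with Deadlines and Priorities: The Ranking of the Types Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

A router usually knows how its $K$ traffic classes are ranked, but not what they are worth. Genalti, Azize and Perchet (2026) learn the unknown weights from bandit feedback, with $\alpha$-regret $\widetilde{\mathcal O}(\sqrt{KT})$. We ask what can be achieved from the ranking alone, with no feedback. The known deterministic guarantee is a competitive ratio of $2$, which is optimal for comparison-based algorithms. We show that the ranking suffices to reach the ratios attainable with *known* weights. For any slackness $s$, a deterministic scheduler attains ratio $\Phi+\varepsilon$, where $\Phi=\frac{1+\sqrt5}{2}$, with additive loss $\mathcal O(s\log K/\varepsilon)$. On 2-bounded instances, the optimal $K$-type ratio $\theta_K$ is attained with loss below $K^2$. These bounds hold at every horizon, simultaneously for all weights consistent with the ranking. For agreeable deadlines with arbitrary slackness, we determine the whole trade-off between $\Phi$ and $2$. The optimal loss at ratio $\alpha\in(\Phi,2)$ is $(1+o(1))\log_zK$, where $z>1$ solves $z^\alpha+z^{1-\alpha}=z^2-z+2$.

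## 1 Introduction

In *Online Packet Scheduling with Deadlines* (OPSD), weighted packets arrive over time and at most one is sent per round. The optimal deterministic competitive ratio is $\Phi$ (Hajek, 2001; Veselý et al., 2022). The algorithms that attain it use the numerical values of the weights.

Genalti et al. (2026) introduced $K$-OPSD, where each packet has one of $K$ types and the mean weight of each type must be learned. They also showed that having finitely many types lowers the ratio on 2-bounded instances to a value $\theta_K<\Phi$.

Their model generalizes sleeping bandits, where the ranking of the arms is all that an optimal policy needs. Deadlines seem to change this. To choose between a light urgent packet and a heavier one that can wait, one would like to know *how much* heavier it is. Indeed, no deterministic algorithm that only compares weights beats ratio $2$ (Al-Bawani et al., 2018). That bound, however, lets the number of distinct weights grow freely. The $K$-type model raises the following question:

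> *If the ranking of the $K$ types is known, must their weights be learned at all?*

For the worst-case ratio the answer is no, for every bound on the slackness. The scheduler can track how far behind it is on each prefix of the ranking, and use these deficits in place of the weights.

**Motivating Example.** A switch serves eight priority classes and is never told what a delivered packet was worth. Suppose that later arrivals never have earlier deadlines. Sending the highest priority first can lose half of the achievable throughput. Algorithm 1 guarantees, for every $k$ at once, that the optimal throughput of the top $k$ classes is at most $1.772$ times its own, plus three packets.

### 1.1 Existing Results and Summary of Contributions

| Setting | Type | Ratio with known weights | Earlier ratio from order alone | Our ratio $\alpha$ | Our $\alpha$-regret, for all $T$ |
|---|---|---|---|---|---|
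| 2-bounded | Det. | $\theta_K$ | $2$ | $\theta_K$ | below $K^2$, and $K^{\Omega(1)}$ |
| Agreeable | Det. | $\Phi$ | $2$ | $(\Phi,2)$ | $(1+o(1))\log_{z_\alpha}K$, tight |
| $s$-bounded | Det. | $\Phi$ | $2$ | $\Phi+\varepsilon$ | $\mathcal O(s\log K/\varepsilon)$ |
| 2-bounded | Rand. | $5/4$ | $2$ | $3/2$ | $0$ |
| | | | | $(5/4,3/2)$ | $\Theta_\alpha(\log K)$, tight |
| Agreeable | Rand. | $4/3$ | $2$ ($5/3$ for equal windows) | $\Phi$ | $0$ |
| | | | | $(4/3,3/2)$ | $\Theta_\alpha(s\log K)$, tight |

*Table 1: The known-weight upper bounds are from Genalti et al. (2026), Li et al. (2005), Veselý et al. (2022), Chin et al. (2006) and Jeż (2010), in this order. The earlier ratios are the best we know of: $2$ is the greedy bound (Hajek, 2001; Kesselman et al., 2001), and $5/3$ is due to Al-Bawani et al. (2018).*

The first part of the paper treats deterministic schedulers.

- For agreeable deadlines, we find the optimal $\alpha$-regret for every $\alpha\in(\Phi,2)$, including its leading constant (Theorems 3.1 and 3.2).
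- At the ratio $\theta_K$, the regret is bounded in $T$ but necessarily polynomial in $K$ (Theorem 3.3).
- For general deadlines, we convert any known-weight algorithm into one that uses only the ranking (Theorem 4.1 and Proposition 4.2).

The second part treats randomized schedulers.

- We improve the comparison-based ratio $5/3$ to $\Phi$, on a larger class of instances. On 2-bounded instances, the optimal comparison-based ratio is $3/2$ (Theorems 5.1 and 5.2).
- The loss $s\log K$ of our conversion is optimal in both parameters (Theorem 5.2).

**Related work.** Splitting weights into thresholds is standard. It underlies the zero-one principle of Azar and Richter (2004) and the ordinal competitiveness of Soto et al. (2021). Gravin et al. (2023) study, for secretary-type tasks, how much labels from a finite range help beyond comparisons. Steering a vector of deficits goes back to Blackwell (1956), and Hou et al. (2009) schedule by deficits in a stochastic wireless model. Our exponential potential is that of balancing games (Spencer, 1977) and Hedge (Freund and Schapire, 1997). The two candidate packets of Section 2.2, and the reordering argument for them, come from Li et al. (2005) and Jeż (2010). Our lower bounds build on Hajek's instance.

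## 2 Setting and Technical Tools

A packet $p$ has a release time $r_p$, a deadline $d_p\le T$ and a type $c_p\in[K]$. It can be sent in any round of $[r_p,d_p]$. The *buffer* holds the released packets that are unsent and unexpired. Type $k$ has mean weight $\mu_k$, where $1\ge\mu_1\ge\dots\ge\mu_K\ge0$.

An instance is *$s$-bounded* if $d_p\le r_p+s-1$ for all $p$. It is *agreeable* if $r_p<r_q$ implies $d_p\le d_q$. Every 2-bounded instance is agreeable, and so is every instance whose windows have equal length.

**$\alpha$-Regret.** Let $G_{\rm ALG}$ and $G_{\rm OPT}$ be the gains of the scheduler and of the best offline schedule, both measured in mean weights. The $\alpha$-regret is $R_\alpha=G_{\rm OPT}-\alpha\,\mathbb E[G_{\rm ALG}]$. An algorithm is $\rho$-competitive if $R_\rho\le0$ on every instance. Randomized algorithms face an oblivious adversary.

**The Ratio $\theta_K$.** For $K\ge2$, the system

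$$x_0=1,\quad x_1=\frac1{\theta-1},\quad x_j=\frac{\theta+1}{\theta-1}(x_{j-1}-x_{j-2})\ \ (2\le j<K),\quad x_{K-1}=(\theta+1)x_{K-2}\tag{1}$$

has a nonnegative solution with $\theta=\theta_K\in[\sqrt2,\Phi)$. This is the optimal deterministic ratio on 2-bounded instances with $K$ known weights (Hajek, 2001; Genalti et al., 2026).

### 2.1 Scheduling from a Ranking

A *ranked scheduler* knows $K$ and sees $(r_p,d_p,c_p)$ when $p$ arrives. It never observes a mean or a realized weight.

Call $p$ *$k$-good* if $c_p\le k$. Let $O_k$ be the largest number of $k$-good packets in any schedule, and let $A_k$ be the expected number that the scheduler sends.

**Lemma 2.1 (Reduction to thresholds).** *Some schedule $S^*$ contains $O_k$ $k$-good packets for every $k$. For a ranked scheduler on a fixed instance,*
$$\sup_\mu R_\alpha=\max\Big\{0,\ \max_k\,(O_k-\alpha A_k)\Big\}.$$

Let $C_2(\alpha,K)$ be the minimax $\alpha$-regret of deterministic ranked schedulers, over all $\mu$ and all 2-bounded instances of any horizon. Define $C_{\rm agr}(\alpha,K)\ge C_2(\alpha,K)$ likewise for agreeable instances.

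### 2.2 Two Candidate Packets

At a round $t$ with a nonempty buffer, scan the buffer by increasing type. Keep a packet whenever the kept set can still be scheduled from round $t$ on. The result is the *plan*.

Let $f_t$ be the packet of the plan with the earliest deadline, with ties broken toward smaller types. Let $h_t$ be a packet of smallest type in the plan. Write $v_t$ for the type of $f_t$ and $b_t\le v_t$ for the type of $h_t$.

**Lemma 2.2 (Charges).** *On an agreeable instance, suppose that the scheduler always sends $f_t$ or $h_t$. Fix $k$, and give each round with a nonempty buffer the following pair (charge, gain).*

| | $k<b_t$ | $b_t\le k<v_t$ | $k\ge v_t$ |
|---|---|---|---|
| send $f_t$ | $(0,0)$ | $(1,0)$ | $(1,1)$ |
| send $h_t$ | $(0,0)$ | $(1,1)$ | $(2,1)$ |

*The gains sum to the number of $k$-good packets sent, and the charges sum to at least $O_k$.*

Each charge is known as soon as the decision is made, however long the windows are.

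## 3 The Price of the Ranking under Agreeable Deadlines

For $\alpha\in(\Phi,2)$, let $z_\alpha$ be the unique root in $(1,\infty)$ of
$$H(z)=z^\alpha+z^{1-\alpha}-z^2+z-2.$$
Lemma A.1 shows that it exists and that $\ln z_{\Phi+\varepsilon}\sim2\sqrt5\,\varepsilon$ as $\varepsilon\to0$. For example, $z_\alpha=2$ at $\alpha=\log_2(2+\sqrt2)<1.772$.

### 3.1 Breaking the Barrier of 2, without Weights

> **Algorithm 1: $\mathtt{ALG}^z$**
>
> Set $z=z_\alpha$, $y=z^{1-\alpha}$ and $D_1=\dots=D_K=0$. In each round with a nonempty buffer:
> 1. Compute $P=\sum_{k\ge v_t}z^{D_k}$ and $Q=\sum_{b_t\le k<v_t}z^{D_k}$.
> 2. Send $f_t$ if $(z-1)Q\le(1-y)P$. Otherwise send $h_t$.
> 3. Add $\text{charge}-\alpha\cdot\text{gain}$ to each $D_k$, using Lemma 2.2.

**Theorem 3.1 (Upper bound for $\mathtt{ALG}^z$).** *Let $\alpha\in(\Phi,2)$. On every agreeable instance and for every $\mu$,*
$$G_{\rm OPT}\le\alpha\,G_{\mathtt{ALG}^z}+\log_{z_\alpha}K.$$

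*Proof Idea.* The equation $H(z)=0$ ensures that one of the two actions does not increase $\sum_kz^{D_k}$. All full proofs are in Appendix B.

### 3.2 Regret Lower Bound

**Theorem 3.2 (Optimality of $\mathtt{ALG}^z$).** *For every fixed $\alpha\in(\Phi,2)$, both $C_2(\alpha,K)$ and $C_{\rm agr}(\alpha,K)$ equal $(1+o(1))\log_{z_\alpha}K$ as $K\to\infty$.*

*Proof Idea.* The adversary tracks the same potential with a base $z>z_\alpha$. It repeatedly plays Hajek's instance, on types placed at prescribed quantiles of the potential. For suitable quantiles, every response increases the potential by a constant factor.

### 3.3 Achieving Bounded $\theta_K$-regret

At the optimal ratio we use fixed frequencies in place of the potential. With $\theta=\theta_K$, set
$$u_K=0,\qquad u_j=\theta-\frac{\theta^2-1}{1+u_{j+1}},\qquad q_j=\frac{1-u_j}{\theta-u_j}\qquad(1\le j<K).\tag{2}$$
A *conflict* is a round with $b_t<v_t$.

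> **Algorithm 2: $\mathtt{ALG}^q$**
>
> At the $n$-th conflict with $(b_t,v_t)=(b,v)$, send $h_t$ if $\lfloor nq_b\rfloor>\lfloor(n-1)q_b\rfloor$. In all other cases send $f_t$.

**Theorem 3.3 (Regret at the optimal ratio).**

1. *On 2-bounded instances, $G_{\rm OPT}\le\theta_KG_{\mathtt{ALG}^q}+\theta_K\binom K2$.*
2. *With every $q_j$ replaced by $1/\Phi$, the $\Phi$-regret on agreeable instances is at most $\Phi\binom K2$.*
3. *$C_2(\Phi,K)=\Omega(K^{1/28})$.*

The exponent in part 3 is not optimized. Part 1 is consistent with the $\Omega(\sqrt T)$ bound stated by Genalti et al., which concerns $K+1$ types in an unknown order. We obtain four regimes, of which the first and last were known:

$$C_2(\alpha,K)=\begin{cases}\infty,&\alpha<\theta_K,\\ K^{\Theta(1)},&\theta_K\le\alpha\le\Phi,\\ (1+o(1))\log_{z_\alpha}K,&\Phi<\alpha<2,\\ 0,&\alpha\ge2.\end{cases}$$

## 4 Matching Known Weights in $s$-Bounded $K$-OPSD

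Lemma 2.2 needs agreeable deadlines. In general, we turn the deficits into artificial weights and pass them to an OPSD algorithm $\mathtt{BASE}$.

Let $O_k(t)$ be the largest number of $k$-good packets that can be sent in rounds $1,\dots,t$. Let $A_k(t)$ be the expected number that the scheduler sends in those rounds. Both are determined by the arrivals up to $t$.

> **Algorithm 3: $\mathtt{ALG}^\eta$**
>
> In each round $t$:
> 1. Set $\lambda_k(t)=\exp\big(\eta\,[O_k(t-1)-\alpha A_k(t-1)]\big)$ for every $k$.
> 2. Pass each new packet $p$ to $\mathtt{BASE}$, with the permanent weight $\sum_{k\ge c_p}\lambda_k(t)$.
> 3. Send the packet that $\mathtt{BASE}$ sends.

If $\mathtt{BASE}$ is randomized, step 1 takes an expectation over its coins, and we make no claim about running time.

**Theorem 4.1 (From weights to a ranking).** *Let $\mathtt{BASE}$ be $\rho$-competitive, for arbitrary weights, on a class of $s$-bounded release and deadline patterns. Let $\alpha>\rho$ and $\eta=\frac{\ln(\alpha/\rho)}{(1+\alpha)s}$. On this class, for every $\mu$,*
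$$G_{\rm OPT}\le\alpha\,\mathbb E[G_{\mathtt{ALG}^\eta}]+\frac{(1+\alpha)\,s\ln K}{\ln(\alpha/\rho)}.$$

Veselý et al. (2022) give a deterministic $\Phi$-competitive algorithm for all OPSD instances. With it as $\mathtt{BASE}$, we obtain a deterministic ranked scheduler with $(\Phi+\varepsilon)$-regret $\mathcal O(s\log K/\varepsilon)$ for $\varepsilon\in(0,1]$. Since $R_\Phi\le R_{\Phi+\varepsilon}+\varepsilon T$, tuning $\varepsilon$ gives $\Phi$-regret $\mathcal O(\sqrt{sT\log K})$. This is sublinear whenever $s\log K=o(T)$.

For fixed $s$ and $K$, the best known-weight ratio may be below $\Phi$. Whatever its value, the ranking attains it.

**Proposition 4.2 (Equivalence).** *Fix $s$, $K$ and $\alpha\ge1$. Suppose that for every known $\mu$, some algorithm has $\alpha$-regret at most $R(T)=o(T)$ on $s$-bounded instances, where $R$ does not depend on $\mu$. Then a ranked scheduler that is given $T$ has $\alpha$-regret $o(T)$, uniformly in $\mu$. It is deterministic if those algorithms are.*

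## 5 Randomized Algorithms for Ranked Types

### 5.1 Achieving Zero Regret with Comparisons Only

Let $\mathtt{ALG}^\Phi$ send $h_t$ with probability $1/\Phi$ and $f_t$ otherwise, independently in each round.

Let $\mathtt{ALG}^{3/2}$ make one random choice at the start. With probability $2/3$ it runs *Greedy*, which sends a heaviest packet in the buffer. Otherwise it runs *Lazy*, which sends a heaviest packet expiring in the current round and idles if there is none.

Both algorithms use only comparisons, and neither depends on $K$.

**Theorem 5.1 (Comparison-based ratios).** *$\mathtt{ALG}^\Phi$ is $\Phi$-competitive on agreeable instances. $\mathtt{ALG}^{3/2}$ is $3/2$-competitive on 2-bounded instances.*

### 5.2 Regret Lower Bound below $3/2$

**Theorem 5.2 (Lower bound for randomized schedulers).** *For every $\alpha\in[1,3/2)$ there are $c>0$ and an integer $m\ge3$ with the following property. For all $s\ge2$ and all $K$, every randomized ranked scheduler has*
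$$R_\alpha\ge c\,\lfloor s/2\rfloor\,\lfloor\log_mK\rfloor$$
*for some $\mu$ and some agreeable $s$-bounded instance.*

Letting $K$ grow shows that the ratio $3/2$ in Theorem 5.1 is optimal among comparison-based algorithms.

With known weights, there are randomized algorithms with ratio $5/4$ on 2-bounded instances (Chin et al., 2006) and $4/3$ on agreeable instances (Jeż, 2010). Theorems 4.1 and 5.2 therefore give the two tight randomized entries of Table 1, for $K\ge m$.

## 6 Final Remarks and Future Directions

**What feedback is needed for.** With bounded slackness, feedback cannot improve the worst-case ratio once the ranking is known. It can still improve the ratio for a particular $\mu$.

**When the ranking is not enough.** Some restriction on $s$ in Theorem 4.1 is necessary. One stage of the construction for Theorem 5.2 has horizon $\mathcal O_\alpha(s)$ and regret $\Omega_\alpha(s)$. Thus, on agreeable instances with unbounded slackness and enough types, randomized ranked schedulers suffer linear regret at any ratio below $3/2$. Known weights allow $4/3$.

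### 6.1 Future Directions

We have not determined the exponent of $K$ in $C_2(\Phi,K)$ or in $C_2(\theta_K,K)$. We also do not know whether a deterministic ranked scheduler can attain $\Phi$ when deadlines are not agreeable and windows have length $\Theta(T)$. Finally, the optimal randomized comparison-based ratio for agreeable deadlines lies in $[3/2,\Phi]$, and its value is open.

## Appendix A: Technical Lemmas

**Lemma A.1 (The root $z_\alpha$).** *For $\alpha\in(\Phi,2)$, $H$ has exactly one root $z_\alpha>1$, and $H<0$ on $(z_\alpha,\infty)$. Moreover, $\ln z_{\Phi+\varepsilon}\sim2\sqrt5\,\varepsilon$.*

*Proof.* Ordered by exponent, the coefficients of $H$ have signs $+,-,+,+,-$. By Descartes' rule of signs for real exponents, $H$ has at most three positive roots, counted with multiplicity. We have $H(1)=H'(1)=0$, $H''(1)=2(\alpha^2-\alpha-1)>0$, and $H(z)\to-\infty$ as $z\to\infty$. This gives the first claim. The second follows from
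$$H(e^\eta)=(\alpha^2-\alpha-1)\eta^2+\tfrac12(\alpha^2-\alpha-2)\eta^3+\mathcal O(\eta^4).\qquad\square$$

**Lemma A.2 (Properties of system (1)).** *Let $\theta=\theta_K$, and define $u_j$ by (2).*

1. *$0=u_K<u_{K-1}<\dots<u_1=\theta-1$.*
2. *$3/2\le x_{i+1}/x_i\le3$ for $0\le i\le K-2$.*
3. *$\Phi-\theta\le(5/6)^{(K-3)/2}$ for $K\ge3$.*

*Proof.* Put $\kappa=1+\theta-\theta^2=(\Phi-\theta)(\theta+1/\Phi)$, so that $\kappa\ge\Phi-\theta>0$. The map $\psi(u)=\theta-(\theta^2-1)/(1+u)$ is increasing on $[0,\infty)$, and $\psi(0)=\kappa$. Hence the orbit $u_K,u_{K-1},\dots$ increases.

Induction on (1) gives $x_{i+1}/x_i=(1+u_{K-i})/(\theta-1)$. The last equation of (1) then gives $u_2=\theta^2-2$, and so $u_1=\theta-1$. The ratios $x_{i+1}/x_i$ lie between $1/(\theta-1)$ and $\theta+1$. This proves parts 1 and 2.

Let $w=\theta-1\ge\sqrt2-1$. For $u\in(0,w)$,
$$\psi(u)-u=\frac{\kappa+u(w-u)}{1+u}\ge\frac{u(w-u)}2.$$
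Each step of the orbit within $(0,w)$ therefore multiplies $u/(w-u)$ by at least
$$\frac{1+(w-u)/2}{1-u/2}\ge1+\frac w2\ge\frac65.$$
The orbit moves from $u_{K-1}=\kappa$ to $u_2=w-\kappa$ in $K-3$ steps. Thus $(6/5)^{K-3}\le\kappa^{-2}$, which proves part 3. $\square$

**Ladders.** Hajek's instance on types $i_0>\dots>i_n$, which we call a *ladder*, runs as follows. In its round $j=0,\dots,n$, release a packet of type $i_j$ that expires at once. If $j<n$, also release a packet of type $i_{j+1}$ that expires one round later. If the scheduler sends this second packet in round $j$, stop the arrivals and call the outcome $j$. If this never happens, the outcome is $n$.

Call $l$ the *level* of type $i_l$. The scheduler sends at most the levels in the first list below, and an offline schedule can send those in the second.

| Outcome | Scheduler | Offline |
|---|---|---|
| $j<n$ | $0,\dots,j-1$ and $j+1$ | $1,\dots,j$ and $j,\ j+1$ |
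| $n$ | $0,\dots,n$ | $1,\dots,n$ and $n$ |

Let $a^j_g$ and $o^j_g$ count the entries that are at least $g$ in the two lists, and set $\delta^j_g=o^j_g-\alpha a^j_g$.

**Lemma A.3 (Growing the potential).** *Let $z>1$ and $\gamma>0$. Let $(m_0,\dots,m_n)$ be a probability vector, and let $0<\tau\le\min_gm_g$. Suppose that*
$$\sum_gm'_g\,z^{\delta^j_g}\ge1+\gamma$$
*for every outcome $j$ and every probability vector $m'$ with $\|m'-m\|_\infty<\tau$. Then $C_2(\alpha,K)\ge\log_z(\tau K)$.*

*Proof.* We play ladders in disjoint time intervals. We maintain numbers $D_k\le O_k-\alpha A_k$, initially zero, such that $Z=\sum_kz^{D_k}\ge K$. We stop as soon as some $z^{D_k}\ge\tau K$.

Until then, each $k$ has mass $z^{D_k}/Z<\tau$. Scan $k=K,\dots,1$, and close the interval $I_g$ when the scanned mass first reaches $m_0+\dots+m_g$. Every overshoot lies in $[0,\tau)$. So the mass $m'_g$ of $I_g$ satisfies $|m'_g-m_g|<\tau$, and in particular $I_g$ is nonempty.

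Play a ladder with $i_g=\min I_g$. For $k\in I_g$, the $k$-good levels are exactly those at least $g$. After outcome $j$, we may therefore add $\delta^j_g$ to $D_k$. This multiplies $Z$ by at least $1+\gamma$.

Since $Z<\tau K^2$ before we stop, the process ends. The scheduler is deterministic and receives no feedback, so the result is a fixed instance. Lemma 2.1 completes the proof. $\square$

## Appendix B: Omitted Proofs

**Proof of Lemma 2.1.** The schedulable sets of packets form a transversal matroid. Scanning greedily by increasing type yields a set $S^*$ whose $k$-good part has maximum size for every $k$.

Set $\mu_{K+1}=0$. Any schedule has weight $\sum_k(\mu_k-\mu_{k+1})N_k$, where $N_k$ counts its $k$-good packets. Hence
$$R_\alpha=\sum_k(\mu_k-\mu_{k+1})(O_k-\alpha A_k).$$
The coefficients range over all nonnegative vectors with sum at most $1$, and $A_k$ does not depend on them. $\square$

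**Proof of Lemma 2.2.** The claim about gains is immediate. Consider the $k$-good packets that are in the buffer at round $t$ or are released later. Let $W_t$ be the largest number of them that can be scheduled from round $t$ on. Then $W_1=O_k$ and $W_{T+1}=0$, so it suffices to bound $W_t-W_{t+1}$ by the charge.

If the buffer has no $k$-good packet, the difference is zero. Otherwise $k\ge b_t$. Let $\Pi$ be the $k$-good part of the plan, and let $n=|\Pi|\ge1$. The set $\Pi$ is a maximal schedulable set of buffered $k$-good packets. By the matroid property, it extends to a schedulable set $S$ of size $W_t$, and only future packets are added.

By agreeability, every future packet has a deadline at least as late as every packet of $\Pi$. If a future packet precedes a packet of $\Pi$ in a schedule of $S$, we can thus swap them. So we may schedule $\Pi$ in rounds $t,\dots,t+n-1$, by increasing deadline, and the rest of $S$ afterwards. If $f_t\in\Pi$, we put it first.

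Delete from this schedule its first packet and the packet that the scheduler sends. What remains is feasible from round $t+1$. If $f_t$ is sent, only one packet is deleted, because $f_t$ is either first or not in $S$. If $h_t$ is sent, at most two are deleted.

It remains to treat the case where $h_t$ is sent and $b_t\le k<v_t$. Here $f_t\notin\Pi$, and $\Pi\cup\{f_t\}$ can be scheduled with $f_t$ first. Hence every packet of $\Pi$ can be delayed by one round. Delete $h_t$ from the schedule of $S$, and delay the packets before it by one round. This shows $W_{t+1}\ge W_t-1$. $\square$

### B.1 Deterministic Algorithms

**Proof of Theorem 3.1.** Expanding gives
$$(1-y)^2-(z-1)(zy-1)=yH(z)=0.$$
Let $Z=\sum_kz^{D_k}$. Sending $f_t$ changes $Z$ by $(z-1)Q-(1-y)P$, which is nonpositive whenever the algorithm chooses $f_t$. Otherwise $Q>(1-y)P/(z-1)$, and sending $h_t$ changes $Z$ by
$$(zy-1)P-(1-y)Q\le\Big(zy-1-\frac{(1-y)^2}{z-1}\Big)P=0.$$
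Thus $Z\le K$ throughout. By Lemma 2.2, $O_k-\alpha A_k\le D_k\le\log_zK$ for every $k$. Now apply Lemma 2.1. $\square$

**Proof of Theorem 3.2.** Theorem 3.1 gives the upper bound. For the lower bound, fix $z>z_\alpha$ and put $y=z^{1-\alpha}$. Then $y<1<zy$ and $H(z)<0$.

*The effect of one ladder.* Given masses $m_0=1,m_1,\dots,m_n$, define
$$M_j=\sum_{g\le j}m_g,\qquad P_0=1,\qquad P_{j+1}=yP_j+zm_{j+1}.$$
For an outcome $j<n$, the factor $z^{\delta^j_g}$ equals $zy^{j+1}$ for $g=0$ and $z^2y^{j-g+1}$ for $1\le g\le j$. It equals $y$ for $g=j+1$ and $1$ for larger $g$. For outcome $n$, it equals $y^{n+1}$ for $g=0$ and $zy^{n-g+1}$ otherwise. Hence
$$\sum_gm_g\big(z^{\delta^j_g}-1\big)=\begin{cases}zyP_j-M_j-(1-y)m_{j+1},&j<n,\\ yP_n-M_n,&j=n.\end{cases}\tag{3}$$
We will choose $n$ and positive masses that make all these quantities positive.

*Choosing the masses.* First take $m_{j+1}=(zyP_j-M_j)/(1-y)$, which makes the first line of (3) zero. Put $r_j=M_j/P_j$, so that $r_0=1$. While $r_j\in[y,1]$, we have $m_{j+1}>0$, and substitution gives
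$$r_j-r_{j+1}=\frac{F(r_j)}{y(1-y)+z(zy-r_j)},\qquad F(r)=-zr^2+y(z^2+2-y)r-yz.$$
The function $F$ is concave, with $F(1)=-yH(z)>0$ and $F(y)=yF(1)>0$. The denominator is positive and bounded on $[y,1]$. So $r_j$ decreases by at least a fixed positive amount at each step, until $r_n<y$ for some $n\ge1$. For this $n$, the second line of (3) is positive.

Keep this $n$, and redefine $m_{j+1}=(1-\xi)(zyP_j-M_j)/(1-y)$ for a small $\xi>0$. By continuity, the masses and the second line of (3) remain positive. The first line becomes $\xi(zyP_j-M_j)>0$.

*Conclusion.* Normalize $m$ to a probability vector. There are finitely many inequalities and all are strict. So Lemma A.3 applies with some $\tau,\gamma>0$ that depend only on $\alpha$ and $z$. Thus $\liminf_KC_2(\alpha,K)/\ln K\ge1/\ln z$. Let $z\downarrow z_\alpha$. $\square$

**Proof of Theorem 3.3.**

*Part 1.* We first show that if $f_t$ is sent in a conflict, then $v_{t+1}\le b_t$. By the tie-breaking rule, $h_t$ has a later deadline than $f_t$, so it expires in round $t+1$. If it belongs to the next plan, then it is $f_{t+1}$. Otherwise, the packets kept before it in the scan either include one that expires in round $t+1$, or fill both available rounds. In both cases $f_{t+1}$ is among these packets, whose types are at most $b_t$.

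Fix $k$. Define the *cost* of a round as $\text{charge}-\theta\cdot\text{gain}$, with two corrections:

- add $u_{v_t}$ if $v_t\le k$;
- subtract $u_{b_t}$ if $f_t$ is sent in a conflict and $b_t\le k$.

By the previous paragraph and Lemma A.2, each subtraction is covered by the addition in the next round. So $O_k-\theta A_k$ is at most the total cost.

A round with $k<b_t$ costs zero. Any other round without a conflict costs $1-\theta+u_{v_t}\le0$. A conflict with types $(b,v)$ has the following costs.

| | send $f_t$ | send $h_t$ | average with weights $1-q_b,\ q_b$ |
|---|---|---|---|
| $b\le k<v$ | $1-u_b$ | $1-\theta$ | $0$ |
| $k\ge v$ | $1-\theta+u_v-u_b$ | $2-\theta+u_v$ | $u_v-u_{b+1}\le0$ |

The last entry uses $v\ge b+1$ and the identity
$$\theta-1+u_b-q_b(1+u_b)=\frac{\theta^2-1}{\theta-u_b}-1=u_{b+1}.$$
Among $n$ conflicts with types $(b,v)$, the algorithm sends $h_t$ exactly $\lfloor nq_b\rfloor$ times. The two costs in each row differ by at most $\theta$. So each of the $\binom K2$ pairs contributes at most $\theta$ in total.

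*Part 2.* Repeat the computation with $\theta=\Phi$, $q_b=1/\Phi$ and no corrections. The two averages are $1-\Phi q_b=0$ and $1+q_b-\Phi=0$. Only Lemma 2.2 is needed, so the bound holds on all agreeable instances.

*Part 3.* Let $n=\lfloor\log_4(K/e)\rfloor$, which we may assume is large. Take the solution $\theta,x_0,\dots,x_n$ of (1) for $n+1$ types. Set $x_{-1}=0$ and $m_g=(x_g-x_{g-1})/x_n$. By Lemma A.2,
$$m_g\ge\frac{x_g}{3x_n}\ge3^{-n-1}.$$

Give level $l$ the weight $x_l$. In every outcome of the ladder, the offline list then weighs exactly $\theta$ times the scheduler's list. Indeed, for outcome $0$ this is the equation for $x_1$, and the differences between consecutive outcomes are the remaining equations of (1). Equivalently, $\sum_gm_g(o^j_g-\theta a^j_g)=0$.

Now take $\alpha=\Phi$, fix an outcome $j$, and put $l=\min\{j+1,n\}$. The scheduler's list has at most $n+1$ entries, all at most $l$. Also $\delta^j_l\in\{1-\Phi,2-\Phi\}$, so $|\delta^j_l|>1/3$. Therefore
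$$\sum_gm_g\delta^j_g\ge-(\Phi-\theta)(n+1)\frac{x_l}{x_n},\qquad\sum_gm_g(\delta^j_g)^2\ge\frac{x_l}{27x_n}.$$

Let $\eta=e^{-n/20}$ and $z=e^\eta$. Lemma A.2 gives $(n+1)(\Phi-\theta)=o(\eta)$, because $\frac12\ln\frac65>\frac1{20}$. For large $n$ we also have $|\eta\delta^j_g|\le1$. Since $e^x\ge1+x+x^2/3$ on $[-1,1]$,
$$\sum_gm_gz^{\delta^j_g}-1\ge\frac{x_l}{x_n}\Big(\frac{\eta^2}{81}-\eta(n+1)(\Phi-\theta)\Big)\ge\frac{3^{-n}\eta^2}{100}.$$

Take $\tau=4^{-n}$, which is at most $\min_gm_g$ for large $n$. Changing each mass by less than $\tau$ changes the sum by at most $e(n+1)4^{-n}$. This is $o(3^{-n}\eta^2)$, because $3e^{1/10}<4$. So Lemma A.3 applies, and
$$C_2(\Phi,K)\ge\frac{\ln(\tau K)}\eta\ge e^{n/20}=\Omega(K^{1/28}).\qquad\square$$

**Proof of Theorem 4.1.** By induction on $t$, the numbers $\lambda_k(t)$ depend only on the instance, and not on the realized coins. So $\mathtt{BASE}$ faces a fixed weighted instance.

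Let $o_k(t)$ count the $k$-good packets of $S^*$ released at $t$. Let $a_k(t)$ be the expected number of $k$-good packets released at $t$ that are eventually sent. The guarantee of $\mathtt{BASE}$, applied against $S^*$, reads
$$\sum_{t,k}\lambda_k(t)\big(o_k(t)-\rho\,a_k(t)\big)\le0.\tag{4}$$

For $t'\in\{t-1,t\}$, we claim that
$$0\le\sum_{u\le t'}o_k(u)-O_k(t-1)\le s,\qquad0\le\sum_{u\le t'}a_k(u)-A_k(t-1)\le s.\tag{5}$$
The upper bounds hold because a packet released by round $t$ can only be sent before round $t$ or in the $s$ rounds $t,\dots,t+s-1$. The lower bound for $a_k$ is immediate. For $o_k$, take a schedule attaining $O_k(t-1)$, and append the $k$-good packets of $S^*$ released from round $t$ on. This is feasible, so $O_k(t-1)+\sum_{u\ge t}o_k(u)\le O_k=\sum_uo_k(u)$.

Put $E_k(t)=\sum_{u\le t}(o_k(u)-\alpha a_k(u))$. By (5), both $e^{\eta E_k(t-1)}$ and $e^{\eta E_k(t)}$ lie between $e^{-\eta\alpha s}\lambda_k(t)$ and $e^{\eta s}\lambda_k(t)$. The mean value theorem and the choice of $\eta$ give
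$$\begin{aligned}e^{\eta E_k(t)}-e^{\eta E_k(t-1)}&\le\eta\lambda_k(t)\big(e^{\eta s}o_k(t)-\alpha e^{-\eta\alpha s}a_k(t)\big)\\&=\eta e^{\eta s}\lambda_k(t)\big(o_k(t)-\rho\,a_k(t)\big).\end{aligned}$$
Summing over $t$ and $k$ and using (4), we get $\sum_ke^{\eta E_k(T)}\le K$. Hence $O_k-\alpha A_k=E_k(T)\le(\ln K)/\eta$ for every $k$. $\square$

**Proof of Proposition 4.2.** Split time into $N=\lceil T/B\rceil$ blocks of length $B=\lceil\sqrt T\rceil$. Discard the packets whose windows cross a block boundary. This lowers each $O_k$ by at most $2sN$.

Run Hedge on $[K]$, with one step per block. The payoff of $k$ is the value of $O_k-\alpha A_k$ within that block, which lies in $[-\alpha B,B]$. When Hedge proposes a distribution $\pi$, run the known-weight algorithm for $\mu_i=\sum_{k\ge i}\pi_k$ on the block. By the identity in the proof of Lemma 2.1, the $\pi$-average payoff is at most $R(B)$.

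For payoffs in an interval of length one, Hedge has regret at most $\sqrt{(N/2)\ln K}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). So, for every $k$,
$$O_k-\alpha A_k\le N\big(R(B)+2s\big)+(1+\alpha)B\sqrt{(N/2)\ln K}=o(T).\qquad\square$$

### B.2 Randomized Algorithms

**Proof of Theorem 5.1.** Fix $k$. For $\mathtt{ALG}^\Phi$, consider $\text{charge}-\Phi\cdot\text{gain}$ in Lemma 2.2. Its conditional expectations in the three columns are $0$, $1-\Phi/\Phi$ and $1+1/\Phi-\Phi$. All three vanish, so $O_k\le\Phi A_k$.

For $\mathtt{ALG}^{3/2}$, call a packet *patient* if its window has two rounds. Cut time after each round in which no patient $k$-good packet arrives. The window of every $k$-good packet then lies within one segment. Consider a segment of length $n$, and count only $k$-good packets.

If $n=1$, both policies are optimal on the segment. If $n\ge2$, Greedy sends a $k$-good packet in each of the first $n-1$ rounds, and Lazy does so in each of the last $n-1$. This gives ratio at most $3/2$, unless $n=2$ and the optimum is $2$.

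In that case, there is a second $k$-good packet besides the patient one. If it expires in the first round, Lazy sends two $k$-good packets. Otherwise Greedy does. The expected number sent is thus at least $4/3$. Summing over segments gives $O_k\le\frac32A_k$. $\square$

**Proof of Theorem 5.2.** Choose an integer $n\ge1$ with $c:=3-\alpha(2+1/n)>0$. Put $m=n+2$ and $L=\lfloor s/2\rfloor$.

The instance has $\lfloor\log_mK\rfloor$ stages, disjoint in time. We maintain an interval $I\subseteq[K]$, initially of size $m^{\lfloor\log_mK\rfloor}$. Each stage shrinks $I$ by a factor $m$, and adds at least $cL$ to $O_k-\alpha A_k$ for every $k$ that remains.

Split $I$ into equal intervals $I_0,\dots,I_{n+1}$, from larger to smaller indices, and let $i_j=\min I_j$. Consider the following continuation, in blocks of $L$ rounds. At the start of block $j=0,\dots,n$, release:

- $L$ packets of type $i_j$, due at the end of block $j$;
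- $L$ packets of type $i_{j+1}$, due at the end of block $j+1$.

This continuation is agreeable and $s$-bounded. Let $p_j\in[0,L]$ be the expected number of packets of type $i_{j+1}$ sent in block $j$. Since $p_0-p_n\le L$, some $j\in\{1,\dots,n\}$ has $p_{j-1}-p_j\le L/n$.

The stage consists of the arrivals of blocks $0,\dots,j$ only. The scheduler is online, so this truncation leaves $p_{j-1}$ and $p_j$ unchanged. The choice of $j$ depends only on expectations, so the adversary is oblivious.

For $k\in I_j$, the $k$-good packets of the stage are those of types $i_j$ and $i_{j+1}$. An offline schedule sends all $3L$ of them, in blocks $j-1$, $j$ and $j+1$. In expectation, the scheduler sends at most
$$p_{j-1}+L+(L-p_j)\le(2+1/n)L.$$
So the stage adds at least $cL$ to $O_k-\alpha A_k$. Replace $I$ by $I_j$ and continue. The index that survives all stages has $O_k-\alpha A_k\ge cL\lfloor\log_mK\rfloor$, and Lemma 2.1 completes the proof. $\square$
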